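# Initialization-Free Convex Robust Model Predictive Control that Matches Multiplier-Based Causal State-Feedback Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite-horizon robust model predictive control (RMPC) of constrained linear discrete-time systems with measured state, time-varying structured uncertainty and bounded disturbances. Optimizing an affine feedback together with separate S-procedure multipliers for the cost and the constraints is a nonconvex problem. Existing linear matrix inequality (LMI) schemes restrict its variables or linearize it around a known feasible point. We construct a semidefinite program (SDP) that needs no such point and returns a nonlinear state feedback with guaranteed cost and constraint satisfaction. For two-sided constraints, the SDP comes within $\varepsilon$ of, or improves on, the global optimum of the nonconvex problem with constraints tightened by $\varepsilon$, provided that this optimum is below a prescribed ceiling. If the constraints share one multiplier, the size of the SDP is polynomial in the plant dimensions and linear in the horizon $N$, up to factors polylogarithmic in $N$, $1/\varepsilon$, the cost ceiling and the constraint widths. If every constraint has its own multiplier, the size is $\exp(O(N^{1/3}\log^2N))$ for fixed dimensions, widths and tolerance and a cost ceiling $O(N)$. An example shows that the SDP can be feasible when no affine feedback is.

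## I. Introduction

Robust model predictive control (RMPC) selects each input by planning, over a finite horizon, a feedback policy that respects the constraints for every admissible uncertainty. Its tractability depends on how this policy and its certificate of robustness are parameterized.

Three approaches are common. Min-max schemes optimize over a scenario tree, which grows exponentially with the horizon [2]. Tube schemes propagate sets from a prescribed family [3], [4]. LMI schemes certify an affine feedback by the S-procedure [5], [6]. Optimization over affine feedback is convex under additive disturbances [7]. Under model uncertainty, however, the feedback gain multiplies the S-procedure variables.

Tahir and Jaimoukha [6] formulated the resulting nonconvex problem with one multiplier for the cost and one for each constraint. Georgiou, Tahir, Jaimoukha and Evangelou [1] added a version in which all constraints share a multiplier. Their main results [1, Thms. 2 and 5] give sufficient LMIs for both versions. These LMIs are guaranteed to be feasible when they are built from a *known* solution of the nonconvex problem. That solution is sought by an offline iteration, with no guarantee that it will be found or that the final cost will be near the global optimum.

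The closest later work is that of Gramlich, Scherer, Häring and Ebenbauer [8]. They obtain a jointly convex problem with $O(N)$ variables by using the same quadratic function and multipliers for the cost and all constraints, as in classical multiobjective design [9]. Filter-based system level synthesis [10] obtains convexity by over-bounding the uncertainty with a filtered additive disturbance. Lee [11] describes obstructions to LMI reformulations that retain all feedback gains. To our knowledge, none of these works matches the global optimum obtained with independent multipliers.

The contributions of this paper are as follows. First, we give an SDP, built from the problem data alone, each feasible point of which defines a robustly admissible state feedback (Theorem 1). Second, we prove that it is feasible, with the same bounds, whenever a solution of the nonconvex problem *exists* and an accuracy parameter is small relative to the margin of that solution (Theorem 2). This covers the LMIs of [1] for every linearization point. Third, we bound the size of the SDP (Theorem 3). Under the assumptions of Corollary 1, it is nearly linear in $N$ for the version in [1, Thm. 5] and subexponential in $N$ for the version in [1, Thm. 2]. The feedback is in general nonlinear, and the benchmark is the multiplier relaxation, not the exact min-max problem.

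Several ingredients are known. Enforcing a vector of objectives through all its weighted sums goes back to Blackwell [12]. Describing invariant sets piecewise over dual directions appears in [13] and [4]. We also use matrix sum-of-squares certificates [14] and Chebyshev approximation of a matrix inverse. The new step is to index a lifted state by the objective weights and a costate, so that all products of unknowns disappear, and to bound the degree that this requires.

Section II states the problem and Section III presents the SDP. Its feasibility and size are analysed in Sections IV and V. Section VI gives an example and Section VII concludes.

We write $\mathcal H(A)=A+A^T$, $|\cdot|$ for the Euclidean norm, $e$ for the vector of ones and $e_l$ for a unit vector. The symbol $[i=0]$ equals $1$ if $i=0$ and $0$ otherwise. A *quadratic* is a polynomial of degree at most two. For a quadratic $\chi$, the notation $\chi\prec0$ means that $\chi(p)\le-\delta(1+|p|^2)$ for some $\delta>0$ and all $p$.

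Let $\boldsymbol\Delta$ be a subspace of real matrices, with spectral-norm unit ball $\mathcal B\boldsymbol\Delta$. The multipliers used in [1] are

$$\Psi(\boldsymbol\Delta)=\{(S,R,G):S,R\succ0,\ S\Delta=\Delta R,\ \mathcal H(\Delta G)=0\ \ \forall\Delta\in\boldsymbol\Delta\}.\tag{1}$$

We associate with $(S,R,G)$ the quadratic form

$$\pi(q,p)=\max_\alpha\big\{-2\alpha^Tq-\alpha^TR\alpha-(p-G^T\alpha)^TS^{-1}(p-G^T\alpha)\big\},\tag{2}$$

which we also call a multiplier. It is convex in $q$ and satisfies $\pi(q,0)\ge0$.

Define
$$\mathcal D(\Delta)=\operatorname{diag}\left(1,\begin{bmatrix}I&\Delta\\\Delta^T&I\end{bmatrix}\right).$$
Let $\Sigma(\boldsymbol\Delta)$ be the cone of functions of a vector $\zeta$ and of $\Delta\in\boldsymbol\Delta$ that are finite sums of terms $\psi^T\mathcal D(\Delta)\psi$, with $\psi$ affine in $\zeta$. Its elements are nonnegative for $\Delta\in\mathcal B\boldsymbol\Delta$, and it contains every nonnegative quadratic in $\zeta$. The following lemma converts multipliers into elements of this cone.

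**Lemma 1.** *Let $\chi$ be quadratic and $a,q$ affine in $\zeta$, and let $\pi$ be a multiplier for $\boldsymbol\Delta$. If $\chi-2a^Tp\ge\pi(q,p)$ for all $\zeta$ and $p$, then $\chi-2a^T\Delta q\in\Sigma(\boldsymbol\Delta)$.*

*Proof.* Put $\tilde q=q-Ga$. Taking $\alpha=-R^{-1}\tilde q$ and $p=G^T\alpha+Sa$ in (2) shows that $\chi-a^TSa-\tilde q^TR^{-1}\tilde q$ is a nonnegative quadratic. By (1), $S^{1/2}\Delta=\Delta R^{1/2}$ and $a^T\Delta Ga=0$. Hence $\psi=(0,S^{1/2}a,-R^{-1/2}\tilde q)$ gives
$$\psi^T\mathcal D(\Delta)\psi=a^TSa+\tilde q^TR^{-1}\tilde q-2a^T\Delta q.$$
Adding the two expressions proves the claim. ∎

## II. Problem Statement

This section describes the system and puts the two nonconvex problems of [1] in a common form.

### A. System Description

With the disturbance absorbed into the uncertainty as in [1], the system is

$$\begin{aligned}
x_{k+1}&=Ax_k+B_uu_k+B_pp_k,\\
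q_k&=C_qx_k+D_{qu}u_k+\bar d_k,\qquad p_k=\Delta_kq_k,\\
f_k&=C_fx_k+D_{fu}u_k+D_{fp}p_k,\\
z_k&=C_zx_k+D_{zu}u_k+D_{zp}p_k-\bar z_k,
\end{aligned}\tag{3}$$

for $k=0,\dots,N$. The matrices may depend on $k$, and stage $N$ has no input and no state update. The state $x_k\in\mathbb R^n$ is measured. Each $\Delta_k$ ranges over $\mathcal B\boldsymbol\Delta_k$ independently of the other stages, where $\boldsymbol\Delta_k$ is any subspace. Let $\bar n\ge2$ bound the dimensions of all the signals, and write $\Sigma_k=\Sigma(\boldsymbol\Delta_k)$.

Bold letters denote signals stacked over the horizon. Given $x_0$, the aim is to minimize $\gamma^2$ subject to $|\mathbf z|^2\le\gamma^2$ and $\mathbf f\le\bar{\mathbf f}\in\mathbb R^{N_f}$ for every admissible uncertainty. Note that $\mathbf f$ lies in the subspace $\mathcal F=\prod_k\mathcal F_k$, where $\mathcal F_k$ is the range of $[C_f\ D_{fu}\ D_{fp}]$ at stage $k$.

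### B. Algebraic Formulation

A causal affine state feedback can be written as [1]

$$\mathbf u=\hat K_0x_0+\hat K\mathbf B_p\mathbf p+\hat\upsilon,\tag{4}$$

where $\hat K\mathbf B_p$ is strictly block lower triangular. Under (4), the signals $\mathbf q,\mathbf f,\mathbf z$ are affine in $\mathbf p$. Multipliers are taken for the subspace $\hat{\boldsymbol\Delta}$ of matrices $\hat\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_N)$.

Let $\mathcal P$ and $\mathcal Q$ be the spans of the ranges of all $\hat\Delta$ and all $\hat\Delta^T$, respectively. By (1), $S\mathcal P\subseteq\mathcal P$, $R\mathcal Q\subseteq\mathcal Q$ and $G^T\mathcal Q\subseteq\mathcal P$. Restricting $p$ to $\mathcal P$ and $\alpha$ to $\mathcal Q$ in (2) therefore gives a multiplier, no larger than $\pi$, for the same system with its idle channels deleted. We may thus assume that $\mathcal P$ and $\mathcal Q$ are the whole spaces.

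Taking $\hat\Delta$ with only its $k$-th block nonzero in (1) gives $S_{k'k}\Delta_k=0$, $\Delta_kR_{kk'}=0$ and $\Delta_kG_{kk'}=0$ for $k'\ne k$. Consequently $S,R,G$ are block diagonal, and every multiplier for $\hat{\boldsymbol\Delta}$ is a sum of stage multipliers.

### C. RMPC Problem

Partition the $N_f$ constraint rows into nonempty groups $\mathcal I_1,\dots,\mathcal I_L$. The *relaxed RMPC problem* asks for a law (4), multipliers $\pi_0,\dots,\pi_L$ and convex quadratics $\Phi_1,\dots,\Phi_L$ such that

$$\Phi_i(\mathbf f)\ge\mathbf f_j-\bar{\mathbf f}_j\qquad\forall\,\mathbf f\in\mathcal F,\ j\in\mathcal I_i,\tag{5}$$

and, as quadratics in $\mathbf p$,

$$|\mathbf z|^2-\gamma^2+\pi_0(\mathbf q,\mathbf p)\prec0,\qquad\Phi_i(\mathbf f)+\pi_i(\mathbf q,\mathbf p)\prec0,\quad i=1,\dots,L.\tag{6}$$

Both nonconvex problems of [1] are special cases. Each of their inequalities has the form
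$$\begin{bmatrix}H_{11}&H_{21}^T+H_{12}G^T&H_{12}S\\ *&R+\mathcal H(H_{22}G^T)&H_{22}S\\ *&*&S\end{bmatrix}\succ0.$$
Evaluate its quadratic form at $(\zeta,\alpha,S^{-1}(\mathbf p-G^T\alpha))$ and minimize over $\alpha$. This shows that it is equivalent to positive definiteness, in $(\zeta,\mathbf p)$, of
$$\zeta^TH_{11}\zeta+2\zeta^TH_{12}\mathbf p-\pi(H_{21}\zeta+H_{22}\mathbf p,\mathbf p).$$
After a Schur complement, the cost inequality of [1] becomes the first inequality in (6). The constraint inequalities are as follows.

* **Separate multipliers** [1, Thm. 1]. Here $L=N_f$ and $\Phi_j=\mathbf f_j-\bar{\mathbf f}_j$.
* **Shared multiplier** [1, Thm. 4]. Here $L=1$, and the inequality has variables $\mu$ and $M=\operatorname{diag}(m_j)\succ0$. Taking a Schur complement and dividing by two, which doubles $(S,R,G)$, gives (6) with
$$\Phi_1=\sum_j\frac{(\mathbf f_j-\bar{\mathbf f}_j+\mu+m_j)^2}{4m_j}-\mu.$$
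Condition (5) holds because $(a+m)^2\ge4am$.

The LMIs of [1, Thms. 2 and 5] imply these respective inequalities for every linearization point.

For $0<\varepsilon\le\beta$, call a solution of (5)–(6) an *$(\varepsilon,\beta)$-solution* if (6) still holds with $\varepsilon$ added to each left-hand side, and

$$\sum_{i=1}^L\Phi_i(\mathbf f)\ge\gamma^2-\beta\qquad\forall\,\mathbf f\in\mathcal F.\tag{7}$$

Thus $\varepsilon$ is a margin and $\beta$ is a scale. Since (6) is strict, every solution becomes an $(\varepsilon,\beta)$-solution, for some $\varepsilon$ and $\beta$, after a small multiple of $|\mathbf f|^2$ is added to $\Phi_1$.

## III. Lifting Scheme for the Relaxed RMPC Problem

In this section the feedback gain is eliminated. The state and the input are both made affine in a lifted variable $\sigma$, and each objective is given its own convex quadratic in $\sigma$.

Fix $0<\theta\le1/2$, $\kappa\ge2$ and an integer $d\ge2$. The objective weights range over
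$$\mathcal S=\{s=(s_0,\dots,s_L)\ge0:e^Ts=1\},$$
and $s_0$ always stands for $1-s_1-\dots-s_L$. Divide each of the $L+1$ axes at the points
$$\theta(\kappa^a-1),\qquad a=0,\dots,n_b,\qquad n_b=\lceil\log_\kappa(1+1/\theta)\rceil.$$
Number the resulting closed boxes that meet $\mathcal S$ by $l=1,\dots,J$. They cover $\mathcal S$, and the lower and upper corners of each satisfy $\bar s+\theta e=\kappa(\underline s+\theta e)$.

Let $m(s)$ list the $N_m=\binom{L+d}{d}$ monomials of degree at most $d$ in $s_1,\dots,s_L$. For $\lambda\in\mathbb R^n$ define

$$\omega_l(s,\lambda)=e_l\otimes m(s)\otimes\begin{bmatrix}1\\\lambda\end{bmatrix}\in\mathbb R^{N_\sigma},\qquad N_\sigma=JN_m(n+1).\tag{8}$$

Let $\Sigma_k^l$ be the cone of finite sums of terms $w(s)\,\psi^T\mathcal D(\Delta)\psi$ with $\Delta\in\boldsymbol\Delta_k$. Here the weight $w$ is one of $1$, $s_i-\underline s_i$ and $\bar s_i-s_i$ for box $l$. The vector $\psi$ is affine in $(\sigma,\lambda,\nu)$, with coefficients of degree at most $d$ in $s$, and $\nu$ has the dimension of $z_k$.

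The decision variables are scalars $\gamma^2$ and $c$, affine maps $X_k$ and $U_k$ on $\mathbb R^{N_\sigma}$, and convex quadratics $V_{k,0},\dots,V_{k,L}$ on $\mathbb R^{N_\sigma}$, for $k=0,\dots,N$ (with $U_N$ absent). Evaluate (3) at $x_k=X_k(\sigma)$, $u_k=U_k(\sigma)$ and $\Delta_k=\Delta$, and put
$$\ell_k(\nu)=2\nu^Tz_k-|\nu|^2.$$
The initial and boundedness conditions are

$$X_0(0)=x_0,\qquad V_{0,0}(0)\le\gamma^2,\qquad V_{0,i}(0)\le0\quad(i\ge1),\tag{9a}$$

$$c+\sum_{i=0}^LV_{k,i}(\sigma)\ge0\qquad\forall\,\sigma,\ k.\tag{9b}$$

For the terminal cost, and for every row $j\in\mathcal I_i$ that belongs to stage $k$, we require

$$V_{N,0}(\sigma)-\ell_N(\nu)\in\Sigma_N,\qquad V_{k,i}(\sigma)+\bar{\mathbf f}_j-\mathbf f_j\in\Sigma_k.\tag{9c}$$

Finally, for every $k<N$ and every box $l$, with $\omega_l=\omega_l(s,\lambda)$, we require

$$\sum_{i=0}^Ls_i\big[V_{k,i}(\sigma)-V_{k+1,i}(\omega_l)\big]-s_0\ell_k(\nu)+2\lambda^T\big[X_{k+1}(\omega_l)-x_{k+1}\big]\in\Sigma_k^l.\tag{9d}$$

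The quantities $\sigma,s,\lambda,\nu,\Delta$ are indeterminates, and $\omega_l$ is a fixed polynomial map. Every expression in (9) is therefore affine in the decision variables. Membership in $\Sigma_k$ or $\Sigma_k^l$ is expressed by positive semidefinite Gram matrices and by matching coefficients. Convexity and nonnegativity of a quadratic are also LMIs. Hence minimizing $\gamma^2$ subject to (9) is an SDP.

The associated feedback is computed from a convex quadratically constrained program:

$$u_k=U_k(\sigma_k),\qquad\sigma_k\in\arg\min_\sigma\big\{V_{k,0}(\sigma):X_k(\sigma)=x_k,\ V_{k,i}(\sigma)\le0\ \ (i\ge1)\big\}.\tag{10}$$

We will use the following result of Luo and Zhang.

**Lemma 2** [15]. *Let $g_1,\dots,g_m$ be convex quadratics. If the system $g_1,\dots,g_m\le\delta$ is solvable for every $\delta>0$, then it is solvable for $\delta=0$.*

**Theorem 1.** *Suppose that (9) holds. Then, for every admissible uncertainty, the minimum in (10) is attained at every stage, and the closed loop satisfies $\mathbf f\le\bar{\mathbf f}$ and $|\mathbf z|^2\le\gamma^2$.*

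*Proof.* The set
$$\mathcal E_k=\{(x,y):X_k(\sigma)=x\text{ and }V_{k,i}(\sigma)\le y_i\ (0\le i\le L)\text{ for some }\sigma\}$$
is nonempty and convex, and it is closed by Lemma 2. By (9b), $e^Ty\ge-c$ on $\mathcal E_k$. Hence the minimum in (10) is attained whenever (10) is feasible. It is feasible at $k=0$ by (9a), with $V_{0,0}(\sigma_0)\le\gamma^2$.

Suppose that $\sigma_k$ exists and $k<N$, and fix $\Delta_k\in\mathcal B\boldsymbol\Delta_k$. Put $y_i=V_{k,i}(\sigma_k)-[i=0]\,|z_k|^2$. We claim that $(x_{k+1},y)\in\mathcal E_{k+1}$. Otherwise, strict separation gives $s$ and $\lambda$ such that

$$s^Ty-2\lambda^Tx_{k+1}<\inf_{(x',y')\in\mathcal E_{k+1}}\big(s^Ty'-2\lambda^Tx'\big).\tag{11}$$

Increasing $y'$ preserves membership in $\mathcal E_{k+1}$, so $s\ge0$. Since $e^Ty'\ge-c$, adding a small positive multiple of $e$ to $s$ preserves (11). After rescaling, $s$ lies in $\mathcal S$, and hence in some box $l$. Evaluating (9d) at $\sigma=\sigma_k$ and $\nu=z_k$ gives
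$$s^Ty-2\lambda^Tx_{k+1}\ge\sum_is_iV_{k+1,i}(\omega_l)-2\lambda^TX_{k+1}(\omega_l),$$
which contradicts (11).

It follows that (10) is feasible at stage $k+1$ and that
$$V_{k+1,0}(\sigma_{k+1})\le V_{k,0}(\sigma_k)-|z_k|^2.$$
By (9c), $\mathbf f_j-\bar{\mathbf f}_j\le V_{k,i}(\sigma_k)\le0$ for each row $j\in\mathcal I_i$ of stage $k$, and $|z_N|^2\le V_{N,0}(\sigma_N)$. Summing over $k$ completes the proof. ∎

## IV. Feasibility Analysis

We now show that (9) inherits feasibility from the nonconvex problem. A solution of that problem is first split into stagewise inequalities, which are then transferred to the lifted variable. The solution is used only in the proof and is never computed.

A *closed-loop realization* consists of finite-dimensional spaces $\Xi_0,\dots,\Xi_N$, a point $\xi_0\in\Xi_0$, affine maps $\mathsf x_k,\mathsf u_k$ on $\Xi_k$, and updates $\xi^+=F_k(\xi,\Delta)\in\Xi_{k+1}$ that are affine in each argument. With (3) evaluated at $x_k=\mathsf x_k(\xi)$ and $u_k=\mathsf u_k(\xi)$, we require $\mathsf x_{k+1}(\xi^+)=x_{k+1}$ and $\mathsf x_0(\xi_0)=x_0$.

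An *$(\varepsilon,\beta)$-certificate* for the bound $\gamma^2$ is such a realization together with convex quadratics $P_{k,0},\dots,P_{k,L}$ on each $\Xi_k$ that satisfy the following conditions.

* **(C1)** $P_{0,0}(\xi_0)\le\gamma^2-\varepsilon$, and $P_{0,i}(\xi_0)\le-\varepsilon$ for $i\ge1$.
* **(C2)** $\bar P_k:=\beta-\gamma^2+\sum_{i=0}^LP_{k,i}$ is nonnegative and strictly convex.
* **(C3)** Condition (9c) holds with $P_{k,i}(\xi)$ in place of $V_{k,i}(\sigma)$.
* **(C4)** For $k<N$ and $0\le i\le L$, the following function of $(\xi,v,\nu,\Delta)$, with $v\in\Xi_{k+1}$, belongs to $\Sigma_k$:

$$M_{k,i}(v,\nu)=P_{k,i}(\xi)-P_{k+1,i}(v)-\nabla P_{k+1,i}(v)^T(\xi^+-v)-[i=0]\,\ell_k(\nu).\tag{12}$$

**Lemma 3.** *Every $(\varepsilon,\beta)$-solution of the relaxed RMPC problem yields an $(\varepsilon,\beta)$-certificate for the same $\gamma^2$.*

*Proof.* For $k'\ge k$, let $\upsilon_{k'|k}$ be the value of $u_{k'}$ in (4) with $p_k,\dots,p_N$ set to zero. Define
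$$\xi_k=(x_k,\upsilon_{k|k},\dots,\upsilon_{N-1|k},f_0,\dots,f_{k-1}),\qquad\xi_{N+1}=\mathbf f.$$
Let $\Xi_k$ be the space of vectors of this shape in which each stored $f_{k'}$ lies in $\mathcal F_{k'}$. Then $x_k$ and $u_k=\upsilon_{k|k}$ are components of $\xi_k$, and $\xi_{k+1}=\mathsf F_k(\xi_k,p_k)$ for a linear map $\mathsf F_k$. Set $F_k(\xi,\Delta)=\mathsf F_k(\xi,\Delta q_k)$.

Let $\pi_{k,i}$ be the stage components of $\pi_i$. Choose $\delta>0$ so small that the first inequality in (6) remains true after $\varepsilon+\delta\sum_{k\le N}|\xi_k|^2$ is added. Put $P_{N+1,0}=0$, $P_{N+1,i}=\Phi_i$ for $i\ge1$, and

$$P_{k,i}(\xi)=\sup_{p_k}\Big\{P_{k+1,i}(\mathsf F_k(\xi,p_k))+\pi_{k,i}(q_k,p_k)+[i=0]\big(|z_k|^2+\delta|\xi|^2\big)\Big\}.\tag{13}$$

When unrolled, (13) is the supremum over $(p_k,\dots,p_N)$ of a quadratic in $(\xi,p_k,\dots,p_N)$. The terms of earlier stages do not involve $p_k,\dots,p_N$. The Hessian in these variables is therefore a principal submatrix of the negative definite Hessian in (6), modified as above. Hence $P_{k,i}$ is a finite quadratic. It is convex, being a supremum of convex functions of $\xi$, and the margin in (6) gives (C1).

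Choose $p_k=\dots=p_N=0$ for every $i$. Then $\pi(q,0)\ge0$ and (7) give $\bar P_k(\xi)\ge\delta|\xi|^2$, which proves (C2). In the same way, (5) gives $P_{k+1,i}\ge\mathbf f_j-\bar{\mathbf f}_j$ for each row $j\in\mathcal I_i$ stored in $\xi_{k+1}$.

By (13), for all $\xi$ and $p_k$,
$$P_{k,i}(\xi)-P_{k+1,i}(\mathsf F_k(\xi,p_k))-[i=0]\,|z_k|^2\ge\pi_{k,i}(q_k,p_k).$$
This remains true if $|z_k|^2$ is replaced by its lower bound $\ell_k(\nu)$. It also remains true if $P_{k+1,i}$ is replaced by its tangent at $v$, or by $\mathbf f_j-\bar{\mathbf f}_j$ for a row $j\in\mathcal I_i$ of stage $k$. After these replacements the left-hand side is a quadratic that is affine in $p_k$. Lemma 1 now gives (C3) and (C4). ∎

The next lemma supplies a polynomial $\varphi$ that approximates $1/\tau$ from below.

**Lemma 4.** *Let $\kappa\ge2$, $0<\eta\le1$ and $d\ge1+\frac{\sqrt\kappa}{2}\ln(8\kappa/\eta)$. There is a polynomial $r(\tau)=1-\tau\varphi(\tau)$ of degree $d-1$ such that*

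$$r\,(\varphi-r/\eta)=(\tau-1)\varsigma_1+(\kappa-\tau)\varsigma_2,\tag{14}$$

*where $\varsigma_1$ and $\varsigma_2$ are sums of squares of polynomials of degree at most $d-1$.*

*Proof.* Let $C$ be the Chebyshev polynomial of degree $d-1$, and set
$$r(\tau)=\frac{1+C\big(\frac{\kappa+1-2\tau}{\kappa-1}\big)}{1+C\big(\frac{\kappa+1}{\kappa-1}\big)}.$$
Then $r(0)=1$, so $\varphi=(1-r)/\tau$ is a polynomial. We have
$$C\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge\frac12\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{d-1}\ge\frac12\exp\frac{2(d-1)}{\sqrt\kappa}\ge\frac{4\kappa}{\eta}.$$
On $[1,\kappa]$ this gives $0\le r\le\eta/(2\kappa)$, and hence $\varphi\ge1/(2\kappa)\ge r/\eta$.

The left-hand side of (14) is thus nonnegative on $[1,\kappa]$ and has degree $2(d-1)$. By the Markov–Lukács theorem [16, Thm. 1.21.1], such a polynomial equals $a_1^2+(\tau-1)(\kappa-\tau)a_2^2$ with $\deg a_1\le d-1$ and $\deg a_2\le d-2$. Multiplying by $1=[(\tau-1)+(\kappa-\tau)]/(\kappa-1)$ gives (14). ∎

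We can now state the main result.

**Theorem 2.** *Suppose that, for the initial state $x_0$ and the bound $\gamma^2$, the relaxed RMPC problem has an $(\varepsilon,\beta)$-solution or, more generally, that an $(\varepsilon,\beta)$-certificate exists. If*

$$\theta\le\frac{\varepsilon}{2\beta},\qquad d\ge1+\frac{\sqrt\kappa}{2}\ln\frac{8\kappa N}{\theta},\tag{15}$$

*then (9) is feasible with the same $x_0$, $\gamma^2$ and $\bar{\mathbf f}$.*

*Proof.* By Lemma 3 we may start from a certificate. Put $\eta=\theta/N$ and $\theta_k=\theta+(N-k)\eta$, and take $r$ and $\varphi$ from Lemma 4.

*Step 1: the variables.* Let $T_k:\mathbb R^{N_\sigma}\to\Xi_k$ be affine maps, with $T_0\equiv\xi_0$ and the others chosen in Step 2. Set $c=\beta-\gamma^2$ and

$$X_k=\mathsf x_k\circ T_k,\qquad U_k=\mathsf u_k\circ T_k,\qquad V_{k,i}=(P_{k,i}+\theta_k\bar P_k)\circ T_k.\tag{16}$$

By (C1), $\theta_0\bar P_0(\xi_0)\le2\theta\beta\le\varepsilon$, and (9a) follows. Conditions (9b) and (9c) follow from (C2) and (C3). It remains to obtain (9d).

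*Step 2: the maps $T_{k+1}$.* Fix $k<N$ and a box $l$. Write
$$\vartheta=\theta_{k+1},\qquad t=s+\vartheta e,\qquad\underline t=\underline s+\vartheta e,$$
so that $0<\underline t_i\le2$. By (C2), we can choose affine coordinates on $\Xi_{k+1}$, depending on $l$, whose origin is the minimizer of $\bar P_{k+1}$ and in which
$$P_{k+1,i}(v)=v^TH_iv-2h_i^Tv+\text{const},\qquad H_i\succeq0,\qquad\sum_i\underline t_iH_i=I.$$
Then $\sum_ih_i=0$ and $\bar H:=\sum_iH_i\succeq I/2$. The matrix $H=\sum_it_iH_i$ is affine in $s$ and satisfies

$$H-I=\sum_i(s_i-\underline s_i)H_i,\qquad\kappa I-H=\sum_i\big[\bar s_i-s_i+(\kappa-1)(\vartheta-\theta)\big]H_i.\tag{17}$$

Let $\Lambda$ be the linear part of $\mathsf x_{k+1}$ in these coordinates, and define

$$g=\Lambda^T\lambda+\sum_it_ih_i,\qquad v=\varphi(H)g,\qquad\rho=r(H)g=g-Hv.\tag{18}$$

Thus $v$ approximately minimizes $\sum_it_iP_{k+1,i}-2\lambda^T\mathsf x_{k+1}$, with residual $\rho$. Both $v$ and $\rho$ are affine in $\lambda$ and have degree at most $d$ in $s$.

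In the original coordinates, $v$ is therefore a linear function of $m(s)\otimes(1,\lambda)$. Different boxes occupy different blocks of (8). Hence a single linear map $T_{k+1}$ satisfies $T_{k+1}\omega_l(s,\lambda)=v$ for every box $l$.

*Step 3: an identity.* Put $\xi=T_k(\sigma)$ and $\xi^+=F_k(\xi,\Delta)$, and use the coordinates of Step 2 on $\Xi_{k+1}$. Since $\theta_k=\vartheta+\eta$, the expression in (9d) equals
$$\phi=\sum_it_i\big[P_{k,i}(\xi)-P_{k+1,i}(v)\big]-s_0\ell_k(\nu)+2\lambda^T\Lambda(v-\xi^+)+\eta\bar P_k(\xi).$$
By (18), $\sum_it_i\nabla P_{k+1,i}(v)=2(\Lambda^T\lambda-\rho)$. Using (12) and $\ell_k(0)=0$, we obtain
$$\phi=\sum_is_iM_{k,i}(v,\nu)+\vartheta\sum_iM_{k,i}(v,0)+\eta\bar P_k(\xi)+2\rho^T(v-\xi^+).$$
To absorb the uncertain term $\rho^T\xi^+$, evaluate (12) at the second point $v'=\bar H^{-1}\rho/\eta$. Since $\sum_ih_i=0$,
$$\eta\sum_iM_{k,i}(v',0)=\eta\bar P_k(\xi)-\eta\bar P_{k+1}(0)+\frac1\eta\rho^T\bar H^{-1}\rho-2\rho^T\xi^+.$$
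Combining the last two identities gives

$$\begin{aligned}
\phi={}&\sum_i\Big[s_iM_{k,i}(v,\nu)+\vartheta M_{k,i}(v,0)+\eta M_{k,i}(v',0)\Big]\\
&+\eta\bar P_{k+1}(0)+\frac1\eta\rho^T\big(2I-\bar H^{-1}\big)\rho\\
&+2g^Tr(H)\Big[\varphi(H)-\frac1\eta r(H)\Big]g.
\end{aligned}\tag{19}$$

*Step 4: membership in $\Sigma_k^l$.* The first line of (19) belongs to $\Sigma_k^l$ by (C4). Indeed, $v$ and $v'$ are affine in $\lambda$ with degree at most $d$ in $s$, and $s_i=(s_i-\underline s_i)+\underline s_i$ is a nonnegative combination of permitted weights.

The second line is a sum of squares of the permitted degree, because $\bar P_{k+1}(0)\ge0$ and $\bar H^{-1}\preceq2I$.

By (14) and (17), the third line is a nonnegative combination of terms $w(s)\,|H_i^{1/2}a(H)g|^2$, where $w$ is a permitted weight and $a$ is a polynomial of degree at most $d-1$. The vector $a(H)g$ is affine in $\lambda$ with degree at most $d$ in $s$. Hence $\phi\in\Sigma_k^l$, which is (9d). ∎

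**Remark 1.** Every solution of the nonconvex inequalities of [1] has some positive margin and finite scale. Choose $d$ as in (15). Then each cost bound that these inequalities certify is also certified by (9) for all sufficiently small $\theta$, with no tightening of the constraints. By Theorem 1, the value of the SDP is never below the true min-max value.

**Remark 2.** The pairs $(x_0,\gamma^2)$ for which (9) is feasible form a convex set. Suppose that (15) holds and that $(\varepsilon,\beta)$-solutions exist at the vertices of a polytope, possibly with different gains. Then (9) is feasible on the whole polytope, and feasible points are obtained by interpolating its vertex solutions. The subdivision used in [1, Alg. 1] is not needed.

**Remark 3.** Condition (15) does not involve the dimensions of the spaces $\Xi_k$, so Theorem 2 covers certified dynamic controllers of every order. It also covers, up to an arbitrarily small margin, the finite-horizon conditions of [8], specialized to (3) with multipliers (2) and scalar constraints $|y|\le1$. Those conditions provide positive definite storage functions $Q_k\ge\gamma^2y^2$ with $Q_0(x_0)\le\gamma^2$. Take $\xi=x$, $P_{k,0}=Q_k$ and $P_{k,1}=(Q_k/\gamma^2-1)/2\ge\pm y-1$. The last paragraph of the proof of Lemma 3 then gives a certificate with $L=1$ and zero margin.

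## V. Size of the Semidefinite Program

The parameter $\kappa$ trades the number of boxes against the degree. By the *size* of (9) we mean its total number of scalar variables, equations and LMI entries.

**Theorem 3.** *Let $0<\varepsilon\le\beta$, $\theta=\varepsilon/(2\beta)$ and $\Gamma=\log_2(4N\beta/\varepsilon)$, and let $d$ be the smallest integer satisfying (15). Then the size of (9) is at most*

$$N\,\bar n^{O(1)}\,\Gamma^{O(L)}\qquad\text{for }\kappa=2,\tag{20}$$

$$N\,\bar n^{O(1)}\,(L+1)^{O((\beta/\varepsilon)^{1/3}\Gamma)}\qquad\text{for }\kappa=1+\theta^{-2/3}.\tag{21}$$

*The implied constants are absolute.*

*Proof.* At each stage, (9d) uses $(2L+3)J$ Gram matrices of order $O(\bar n^2JN_m^2)$. The remaining conditions have size polynomial in $\bar n$, $L$ and $N_\sigma$ per stage. Since $N_m\ge L+1$, the total size is $N(\bar nJN_m)^{O(1)}$.

For $\kappa=2$, both $n_b$ and $d$ are $O(\Gamma)$. The bounds $J\le n_b^{L+1}$ and $N_m\le(d+1)^L$ give (20).

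For $\kappa=1+\theta^{-2/3}$, we have $\kappa^2\ge1+1/\theta$, so $n_b\le2$. Each coordinate of a lower corner $\underline s$ is then $0$ or $\theta(\kappa-1)=\theta^{1/3}$. A box that meets $\mathcal S$ has $e^T\underline s\le1$, so at most $\theta^{-1/3}$ of these coordinates are nonzero. Hence $J\le(L+2)^{\theta^{-1/3}}$. Also $d=O(\theta^{-1/3}\Gamma)$ and $N_m\le(L+1)^d$, which gives (21). ∎

For the two problems of [1], the scale $\beta$ can be read from the data. Call the constraints *two-sided with half-width at most $W$*, where $W\ge0$, if the rows come in pairs $j,j'$ with $\mathbf f_{j'}=-\mathbf f_j$ on $\mathcal F$ and $\bar{\mathbf f}_j+\bar{\mathbf f}_{j'}\le2W$. Box constraints on states and inputs have this form.

**Corollary 1.** *Let the constraints be two-sided with half-width at most $W$. Take $L=1$ for the nonconvex inequalities of [1, Thm. 4], or $L=N_f$ for those of [1, Thm. 1]. Fix $\varepsilon>0$ and a cost ceiling $\bar\gamma^2$, and form (9) as in Theorem 3 with $\beta=\bar\gamma^2+\varepsilon+LW$.*

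*If those inequalities have a solution at $x_0$ with constraint bound $\bar{\mathbf f}-\varepsilon e$ and cost bound $\gamma^2\le\bar\gamma^2$, then (9) is feasible at $x_0$ with the bounds $\bar{\mathbf f}$ and $\gamma^2+\varepsilon$. Moreover:*

1. *For $L=1$ and $\kappa=2$, the size of (9) is $N\,\bar n^{O(1)}\,\Gamma^{O(1)}$.*
2. *For $L=N_f$ and $\kappa=1+\theta^{-2/3}$, with $\bar n,W,\varepsilon$ fixed and $\bar\gamma^2=O(N)$, the size is $\exp(O(N^{1/3}\log^2N))$.*

*Proof.* Write the given solution in the form (5)–(6) and subtract $\varepsilon$ from each $\Phi_i$. The result has margin $\varepsilon$ for the bounds $\bar{\mathbf f}$ and $\gamma^2+\varepsilon$. If $L=1$, averaging (5) over one pair of rows gives $\Phi_1\ge-W$. If $L=N_f$, summing (5) over all rows gives $\sum_i\Phi_i\ge-LW$. Thus (7) holds in both cases, and Theorems 2 and 3 apply. In the second case, $L$ and $\beta/\varepsilon$ are both $O(N)$. ∎

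**Remark 4.** The gain in [1, Thm. 5] has order $N^2$ free entries, so the first bound also improves the asymptotic dependence on the horizon. The polylogarithmic and dimensional factors are large, however. These are bounds on size, and we do not claim faster computation at short horizons.

## VI. Example

This example shows that the feasible region of (9) can contain states at which every affine feedback fails. Let $N=3$, $\Delta_k=\delta_kI_2$ and $\mathbf z=0$, and let
$$q_k=(1,x_k^{(3)}),\qquad x_{k+1}=(p_k^{(1)},x_k^{(1)},p_k^{(2)}),\qquad x_0=(0,0,\tau).$$
Then $x_2=(\delta_1,\delta_0,\tau\delta_0\delta_1)$. The only constraints are the four rows

$$\epsilon_1x_2^{(1)}+\epsilon_2x_2^{(2)}-\epsilon_1\epsilon_2u_2\le\tfrac74,\qquad\epsilon_1,\epsilon_2\in\{-1,1\},\tag{22}$$

each of which forms its own group.

For $\tau=1$, take $u_2=x_2^{(3)}$, and write $p_0=(a,a')$ and $p_1=(b,b')$. The left-hand side of (22) is $f=\epsilon_1(b-\epsilon_2b')+\epsilon_2a$. With $G=0$ and $S=R=\Pi_k^{-1}$, the stage multiplier is $q_k^T\Pi_kq_k-p_k^T\Pi_kp_k$. Start from $\Pi_2=\Pi_3=0$, and let $\Pi_0$ and $\Pi_1$ be the matrices of the forms
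$$\tfrac12y_2^2+2(y_1-y_2)^2\qquad\text{and}\qquad\tfrac12(y_1-\epsilon_2y_2)^2.$$
Completing squares gives
$$f+\pi=\tfrac{13}{8}-\tfrac12(b-\epsilon_2b'-\epsilon_1)^2-2\big(a-a'-\tfrac{\epsilon_2}{4}\big)^2.$$

Now add $\varrho\,2^{-k}I$ to each $\Pi_k$, where $0<\varrho<1/24$, so that every $\Pi_k$ is positive definite. Since $|q_0|^2=2$ and $|q_{k+1}|^2\le1+|p_k|^2$, this adds at most $\varrho(3-|\mathbf p|^2/16)$ to $\pi$. Hence $f-7/4+\pi\prec0$. The added multiplier alone certifies the cost bound $\gamma^2=1$.

The relaxed problem is therefore feasible at $\tau=1$. Changing the sign of $x^{(3)}$ shows that it is also feasible at $\tau=-1$. By Theorem 2 and Remark 2, (9) is feasible at $\tau=0$ for sufficiently small $\theta$ and $d$ as in (15).

At $\tau=0$, however, every affine state feedback gives an input $u_2$ that is affine in $(\delta_0,\delta_1)$. At each vertex $(\delta_0,\delta_1)\in\{-1,1\}^2$, the row of (22) with $\epsilon_1=\delta_1$ and $\epsilon_2=\delta_0$ requires $2-\delta_0\delta_1u_2\le7/4$. Averaging over the four vertices gives $2\le7/4$, a contradiction. Thus every scheme that certifies an affine state feedback, including those of [1], [6], [8] and [10], is infeasible at this state.

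## VII. Conclusion

An SDP has been presented for finite-horizon state-feedback RMPC under time-varying structured uncertainty. It needs no initial solution and, up to a prescribed margin and within a prescribed scale, performs at least as well as the globally best affine design with independent multipliers. Its size is linear in the horizon, up to polylogarithmic factors, for any fixed number of constraint groups. With one multiplier per constraint it is subexponential under the assumptions of Corollary 1.

Whether polynomial size is possible in the latter case remains open. Numerical evaluation, and terminal conditions for receding-horizon stability, have not been addressed here.
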